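# The Cost of Losing the Phase in the $\ell_q$-Analysis Model with Redundant Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huo and Xiao [1] used null space properties (NSP) to describe when the $\ell_q$-analysis model, $0<q\le1$, recovers every dictionary-$k$-sparse signal from phaseless measurements. We study how few measurements suffice when the matrix may be chosen freely. Let $M$ be this minimum, and let $L$ be the corresponding minimum for linear measurements. For every frame, we prove $M\le L+k-1$ in the real case and $M\le 2L+2k-3$ in the complex case. Our main result is a converse for almost every Parseval frame of $N\ge66kn^2$ vectors in dimension $n$, valid for all $q$ at once. For these frames $L=n$, and $M=n+k-1$ in the real case. In the complex case $M=2n+2k-3$ if $\binom{n+k-2}{k-1}$ is odd, and this value is correct to within $2\log_2(2n)$ otherwise. We also give a real construction with slightly more measurements and dimension-free noise amplification, provided that $\log\binom Nk$ is at most proportional to the number of linear measurements.

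## 1 Introduction

Phase retrieval asks for a signal $x_0\in\mathbb H^n$, where $\mathbb H=\mathbb R$ or $\mathbb C$, given the entrywise magnitudes $|Ax_0|$ for some $A\in\mathbb H^{m\times n}$. Recovery is understood up to a unimodular factor. Determining all signals takes $2n-1$ real measurements [2]. In the complex case, $4n-4$ suffice for $n\ge2$ [3, 4], and $4n-O(\log n)$ are necessary [5]. Determining almost every complex signal takes $2n$ [6].

For sparse signals, Wang and Xu [7] gave an NSP for phaseless $\ell_1$ minimization. Sufficient conditions based on the strong restricted isometry property (S-RIP) followed in [8, 9]. Gao [10] extended both to signals $x_0=Dz_0$, where $D\in\mathbb H^{n\times N}$ is a redundant dictionary and $z_0$ is $k$-sparse. Cao and Huang [11] and Huo and Xiao [1] then considered the $\ell_q$-analysis model
$$\min\|D^*x\|_q^q\quad\text{subject to}\quad\big\||Ax|-|Ax_0|\big\|_2\le\epsilon. \tag{1}$$
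One motivation in [1] is that $q<1$ may save measurements. The NSP conditions in [1, Theorems 3.1 and 3.2], however, do not say how many are needed.

It is natural to compare the optimal number $M$ with the optimal number $L$ of linear measurements. Two approaches are available. The S-RIP arguments make every half of the rows of $A$ do the linear job, which for $D=I_n$ forces $m\ge2L-1$. The two-stage method of Iwen, Viswanathan and Wang [12] and of Yapar, Pohl and Boche [13] takes $A=FB$, where $B$ does the linear job and $F$ does phase retrieval. By the counts above, it needs at least $2L-1$ real or $4L-O(\log L)$ complex measurements.

We reduce these counts to $L+k-1$ and $2L+2k-3$, and we prove lower bounds against arbitrary matrices, including those designed for the given $D$ and $q$. For almost every Parseval frame with $N\ge66kn^2$, the real count is exact. The complex count is exact under a parity condition, and within a logarithmic term in general. For these frames, no choice of $q$ changes $M$.

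Section 2 collects definitions and tools. Section 3 treats exact recovery, and Section 4 treats stable recovery of real signals. Section 5 concludes. The main lemma behind the lower bounds is proved in the appendix.

## 2 Preliminaries

Throughout, $1\le k\le n$, $0<q\le1$, and $D=[d_1,\dots,d_N]\in\mathbb H^{n\times N}$ is a frame, that is, it has rank $n$. It is a Parseval frame if $DD^*=I_n$. "Almost every Parseval frame" refers to the invariant probability measure on these matrices. We write
$$f(x)=\|D^*x\|_q^q,\qquad \Sigma=\{Dz:\|z\|_0\le k\},\qquad \operatorname{dist}(x,y)=\min_{c\in\mathbb H,\,|c|=1}\|x-cy\|.$$
Unmarked norms are Euclidean or operator norms. The rows of $A$ indexed by $\Lambda$ form $A_\Lambda$, the null space of $A$ is $\mathcal N(A)$, and $\circ$ is the entrywise product.

**Definition 2.1.** A matrix $B$ is *linearly exact* if each $x_0\in\Sigma$ is the unique minimizer of $f$ subject to $Bx=Bx_0$. A matrix $A$ is *phaselessly exact* if, for each $x_0\in\Sigma$, the minimizers of (1) with $\epsilon=0$ are precisely the unimodular multiples of $x_0$. The least numbers of rows of such matrices are $L=L(D,k,q)$ and $M=M(D,k,q)$, respectively.

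Neither kind of matrix annihilates a nonzero element of $\Sigma$. It follows that a phaselessly exact matrix is linearly exact, and that $k\le L\le\min\{n,M\}$.

**Remark 2.2.** Phaseless exactness is property (a) of [1, Theorems 3.1 and 3.2], and we work with it directly. Condition (b) of the real theorem should range over all row sets $\Lambda$, as its proof requires, rather than over $|\Lambda|\le k$. For example, let $k=1$ and $D=[I_2,I_2]/\sqrt2$, and let $A$ contain the rows $(1,1)$ and $(1,-1)$ twice each. The restricted condition holds vacuously, but $|Ae_1|=|Ae_2|$.

The next definition restricts the Jacobian criterion for phase retrieval [14, Theorems 2.1 and 2.2] to a subspace.

**Definition 2.3.** A *singular pair* of $F\in\mathbb H^{m\times r}$ is a pair $(v,u)\in\mathbb H^r\times\mathbb H^r$ such that
$$v\ne0,\qquad u\notin i\mathbb Rv,\qquad \operatorname{Re}(\overline{Fv}\circ Fu)=0.$$
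In the real case the middle condition means $u\neq0$. The matrix $F$ is *regular on* a subspace $V$ if no singular pair has $v\in V$. For $k\le r$, let $\mu_{\mathbb H}(r,k)$ be the least $m$ such that some $F\in\mathbb H^{m\times r}$ is regular on a $k$-dimensional subspace.

The constructions in Sections 3.1 and 3.2, which use no other result, show that $\mu_{\mathbb H}(r,k)\le4r$.

**Lemma 2.4.** *If $(v,u)$ is a singular pair of $F$ and $t\in\mathbb R\setminus\{0\}$, then $|F(v+tu)|=|F(v-tu)|$ and $\operatorname{dist}(v+tu,v-tu)>0$. Moreover, a matrix that is regular on a nonzero subspace is injective.*

*Proof.* The equality follows by expanding squares. Suppose $v+tu=c(v-tu)$ with $|c|=1$. Then $c\ne-1$ because $v\ne0$, so $tu=\frac{c-1}{c+1}v\in i\mathbb Rv$, a contradiction.

Next let $Fh=0$ with $h\ne0$, and take any $v\ne0$. The pair $(v,h)$ is singular unless $h\in i\mathbb Rv$. In that case $Fv=0$, and $(v,v)$ is singular. ∎

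We need two groups of standard facts. "Definable" will mean first-order definable, with parameters, in $(\mathbb R,+,\cdot,\exp)$. Semialgebraic sets and the function $(t,q)\mapsto|t|^q$ are definable. Dimensions of definable sets and manifolds are real dimensions.

**Lemma 2.5** ([15, 16, 17]).

1. *A definable set is a finite union of $C^1$ submanifolds, so its dimension equals its Hausdorff dimension. For definable subsets of Euclidean space, measure zero, empty interior and positive codimension are equivalent.*
2. *Definable maps do not increase dimension. If all fibers of a definable map $X\to Y$ have dimension at most $e$, then $\dim X\le\dim Y+e$.*
3. *A semialgebraic set is a finite union of connected semialgebraic analytic submanifolds. A semialgebraic family of nonempty sets admits a semialgebraic selection.*

For a real vector bundle $\xi$ with total Pontryagin class formally written as $\prod(1+y_j^2)$, put $\mathcal C(\xi)=\prod\cosh(y_j/2)$. This rational class is multiplicative under direct sums and equals $1$ on trivial bundles.

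**Lemma 2.6** ([18, 19]). *Let $h$ be the first Chern class of the hyperplane bundle on $\mathbb{CP}^{k-1}$, and let $z=e^h-1$.*

1. *The Chern character of any complex vector bundle on $\mathbb{CP}^{k-1}$ has integer coordinates in the basis $1,z,\dots,z^{k-1}$.*
2. *Let $\xi$ be an oriented real bundle of rank $2s+1$ on $\mathbb{CP}^{k-1}$, and let $c$ be an integral lift of $w_2(\xi)$. The corresponding $\mathrm{spin}^c$ structure has a complex spinor bundle with Chern character $2^se^{c/2}\mathcal C(\xi)$.*

## 3 Measurement Numbers for Exact Recovery of Dictionary-Sparse Signals

We first reduce the problem to the number $\mu_{\mathbb H}$, which involves neither $D$ nor $q$.

**Theorem 3.1.** *Let $\mathbb H=\mathbb R$ or $\mathbb C$.*

*(a) For every frame $D$ and every $q\in(0,1]$, we have $L\le M\le\mu_{\mathbb H}(L,k)$.*

*(b) If $N\ge66kn^2$, then almost every Parseval frame $D\in\mathbb H^{n\times N}$ satisfies $L=n$ and $M=\mu_{\mathbb H}(n,k)$ for all $q\in(0,1]$.*

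The proof rests on two lemmas. The first keeps the factorization $A=FB$ of [12, 13], but $F$ need not do phase retrieval. Instead, every false solution is made so large that the objective rejects it.

**Lemma 3.2.** *Suppose that $B\in\mathbb H^{r\times n}$ annihilates no nonzero element of $\Sigma$. Then there is a matrix $A=FB$ with $\mu_{\mathbb H}(r,k)$ rows such that*
$$\operatorname{dist}(Bx,Bx_0)\le\big\||Ax|-|Ax_0|\big\|\quad\text{whenever }x_0\in\Sigma\text{ and }f(x)\le f(x_0). \tag{2}$$

*Proof.* The set $\Sigma$ is a finite union of subspaces on which $B$ is injective, and $f^{1/q}$ is comparable to the Euclidean norm. Hence there is $K$ with $\|Bx\|\le K\|Bx_0\|$ for all pairs in (2).

Let $S=\{z\in B\Sigma:\|z\|=1\}$, a compact set. For a generic $k$-dimensional subspace $V\subset\mathbb H^r$, the orthogonal projection $\Pi$ onto $V$ has no zero on $S$. Fix such a $V$ and a matrix $F_0$ with $\mu_{\mathbb H}(r,k)$ rows that is regular on $V$. Put $P_j=\Pi+j^{-1}(I-\Pi)$. We claim that, for some positive integer $j$,
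$$\operatorname{dist}(P_jy,P_jz)\le j\,\big\||F_0P_jy|-|F_0P_jz|\big\|\qquad(z\in S,\ \|y\|\le K). \tag{3}$$

Otherwise, choose a violating pair for each $j$, and call its images under $P_j$ $y_j$ and $z_j$. Adjust the phase so that $z_j^*y_j\ge0$. Then $\delta_j=\|y_j-z_j\|>0$ is the left side of (3). Along a subsequence,
$$z_j\to z\in V\setminus\{0\},\qquad y_j\to y\in V,\qquad u_j:=(y_j-z_j)/\delta_j\to u.$$
Put $v=y+z\in V$. Since $z^*y\ge0$, we have $v\ne0$. Each $(y_j+z_j)^*u_j$ is real, so $v^*u$ is real. As $\|u\|=1$, this gives $u\notin i\mathbb Rv$. Finally, the failure of (3) implies
$$\operatorname{Re}(\overline{F_0v}\circ F_0u)=\lim_j\frac{|F_0y_j|^2-|F_0z_j|^2}{\delta_j}=0.$$
This contradicts regularity and proves the claim.

Since $\|P_jw\|\ge\|w\|/j$, the matrix $F=j^2F_0P_j$ satisfies (2) by homogeneity. ∎

The second lemma shows that regularity is also necessary. Its proof is in the appendix.

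**Lemma 3.3.** *Let $N\ge66kn^2$. For almost every Parseval frame $D\in\mathbb H^{n\times N}$ and all $q\in(0,1]$, every phaselessly exact matrix with at most $4n$ rows is regular on some $k$-dimensional subspace.*

*Proof of Theorem 3.1.* Apply Lemma 3.2 to a linearly exact $B$ with $L$ rows. If $x_0\in\Sigma$, $|Ax|=|Ax_0|$ and $f(x)\le f(x_0)$, then $B(cx)=Bx_0$ for some unimodular $c$. Linear exactness gives $cx=x_0$. This proves (a).

Now let $D$ be as in Lemma 3.3. The matrix $A=FB$ just constructed has at most $4n$ rows, so it is injective by Lemmas 3.3 and 2.4. Hence $L=n$. Applying Lemma 3.3 to a phaselessly exact matrix with $M$ rows gives $M\ge\mu_{\mathbb H}(n,k)$, and (a) gives the reverse inequality. ∎

### 3.1 The Real Case

**Theorem 3.4.** *For every real frame and every $q\in(0,1]$,*
$$L\le M\le L+k-1.$$
*If $N\ge66kn^2$, then almost every real Parseval frame satisfies $L=n$ and $M=n+k-1$ for all $q\in(0,1]$.*

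*Proof.* By Theorem 3.1, it suffices to show that $\mu_{\mathbb R}(r,k)=r+k-1$.

Identify $\mathbb R^r$ with the polynomials of degree less than $r$, and let $V$ consist of those of degree less than $k$. Let $F$ evaluate at $r+k-1$ distinct points. For nonzero $v\in V$ and $u\in\mathbb R^r$, the product $vu$ has at most $r+k-2$ zeros. Thus $F$ is regular on $V$.

Conversely, suppose that $F$ has at most $r+k-2$ rows, and let $\dim V=k$. Split the rows so that $|\Lambda|\le k-1$ and $|\Lambda^c|\le r-1$. There are nonzero $v\in V\cap\mathcal N(F_\Lambda)$ and $u\in\mathcal N(F_{\Lambda^c})$, and they form a singular pair. ∎

**Corollary 3.5.** *Let $\mathbb H=\mathbb R$, $D=I_n$ and $k\ge2$, and fix $q$. Then $M/L\to1$ as $n/k\to\infty$.*

*Proof.* By [20], recovering all $2s$-sparse vectors by $\ell_q$ minimization takes at least $qs\ln(n/(4s))/\ln9$ linear measurements. Taking $s=\lfloor k/2\rfloor$ gives $k/L\to0$. ∎

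In this regime, any condition that makes every half of the rows linearly exact requires asymptotically at least twice the optimal number of measurements.

### 3.2 The Complex Case

Let $\nu(r,k)$ be the exponent of $2$ in $\binom{r+k-2}{k-1}$. By Kummer's theorem, it counts the carries in the binary addition of $r-1$ and $k-1$. In particular, $\nu(r,k)\le\log_2(2r)$.

**Theorem 3.6.** *For every complex frame and every $q\in(0,1]$, we have $M\le2L+2k-3$. If $N\ge66kn^2$, then for almost every complex Parseval frame, $L=n$, the number $M$ does not depend on $q\in(0,1]$, and*
$$2n+2k-3-2\nu(n,k)\le M\le2n+2k-3.$$

*Proof.* By Theorem 3.1, it suffices to prove
$$2r+2k-3-2\nu(r,k)\le\mu_{\mathbb C}(r,k)\le2r+2k-3.$$

For the upper bound, we adapt the sampling of polynomials along two curves meeting at an irrational angle, used by Bodmann and Hammen [3]. Identify $\mathbb C^r$ with the polynomials of degree less than $r$, and let $V$ consist of those of degree less than $k$. Let $F$ evaluate at the $2r+2k-3$ points $t$ and $te^{i}$, where $t=0,1,\dots,r+k-2$.

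Suppose that $0\ne v\in V$ and $\operatorname{Re}(\overline{Fv}\circ Fu)=0$. On each of the lines $\mathbb R$ and $e^i\mathbb R$, the function $\operatorname{Re}(\bar vu)$ is a real polynomial of degree at most $r+k-2$ with $r+k-1$ zeros. It therefore vanishes on both lines. The Laurent coefficients $c_j$ of $u/v$ at $0$ then satisfy $\operatorname{Re}c_j=\operatorname{Re}(c_je^{ij})=0$. Since $\sin j\ne0$ for integers $j\ne0$, only $c_0$ survives, and $u\in i\mathbb Rv$. Thus $F$ is regular on $V$.

For the lower bound, we use the integrality method of Atiyah and Hirzebruch [21] and Mayer [22], whose nonembedding results were applied to phase retrieval in [5]. Let $F\in\mathbb C^{m\times r}$ be regular on a $k$-dimensional subspace $V$. Let $\gamma$ be the tautological line bundle on $\mathbb P(V)=\mathbb{CP}^{k-1}$, and put $E=\operatorname{Hom}(\gamma,\mathbb C^r)=(\gamma^*)^{\oplus r}$. Define a real bundle map from $E$ to the trivial bundle $\mathbb R^m$ by
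$$\psi\longmapsto\operatorname{Re}\big(\overline{Fv}\circ F\psi(v)\big),$$
where $v$ is any unit vector on the base line. The value does not depend on the choice of $v$.

By regularity, the kernel is the trivial real line bundle spanned by $v\mapsto iv$. So the cokernel $\xi$ has rank $m-2r+1$, and $E\oplus\xi$ is trivial as a real bundle. Consequently $\xi$ is orientable, $w_2(\xi)\equiv rh\pmod2$, and $\mathcal C(\xi)=\cosh(h/2)^{-r}$.

Put $s=\lfloor(m-2r+1)/2\rfloor$, and add a trivial line to $\xi$ if needed to make its rank $2s+1$. Lemma 2.6(2), with $c=-rh$, gives a complex bundle with Chern character
$$2^s\big(e^{h/2}\cosh(h/2)\big)^{-r}=2^s(1+z/2)^{-r}.$$
The coefficient of $z^{k-1}$ is $\pm2^{s-k+1}\binom{r+k-2}{k-1}$, and it is an integer by Lemma 2.6(1). Hence $s\ge k-1-\nu(r,k)$. Since $m\ge2r-1+2s$, the bound follows. ∎

**Remark 3.7.** The two bounds agree whenever $n-1$ and $k-1$ have no binary digit $1$ in a common position. Examples are $k=1$ with any $n$, $k=2$ with $n$ odd, and $n=2^a+1$ with any $k<n$.

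**Remark 3.8.** Some assumption on $N$ is necessary in Theorem 3.6. Let $k=1$ and $N=n+1$. For a generic frame, there is a basis in which the columns are multiples of $e_1,\dots,e_n$ and $e_1+\dots+e_n$. The magnitudes of the $n$ coordinates and of their sum determine every element of $\Sigma$ up to phase, by the equality case of the triangle inequality. Thus $M\le n+1<2n-1$ for $n\ge3$.

## 4 Stable Recovery of Real Dictionary-Sparse Signals

Lemma 3.2 gives no control of $\|F\|$. In the real case, an arbitrarily small proportion of extra rows provides such control.

**Theorem 4.1.** *For $\theta\in(0,1]$ and $K>0$, there is a constant $C=C(\theta,K)$ with the following property. Let $D\in\mathbb R^{n\times N}$ be a frame, and let $B\in\mathbb R^{r\times n}$, where $r\ge k$ and $\binom Nk\le e^{Kr}$. Then there is $F\in\mathbb R^{m\times r}$ with $m=r+k+\lceil\theta r\rceil$ and $\|F\|\le1$ such that $A=FB$ satisfies*
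$$\operatorname{dist}(Bx,Bx_0)\le C\big\||Ax|-|Ax_0|\big\|\qquad(x\in\mathbb R^n,\ x_0\in\Sigma).$$

*Proof.* For a standard Gaussian $a\times b$ matrix $G$ with $b\le a\le m$, and for $0<\tau<1$,
$$\mathbb P\big(\|G\|\le4\sqrt m,\ \sigma_{\min}(G)\le\tau\sqrt m\big)\le e^{14m}\tau^{a-b}. \tag{4}$$
Indeed, take a $\tau$-net of the unit sphere with at most $(3/\tau)^b$ points. On the event in (4), some net point $p$ has $\|Gp\|\le5\tau\sqrt m$. For fixed $p$, this has probability at most $e^{25m/2}\,\mathbb Ee^{-\|Gp\|^2/(2\tau^2)}\le e^{25m/2}\tau^a$.

Let $\Gamma$ be a standard Gaussian $m\times r$ matrix, and put $F=\Gamma/(4\sqrt m)$. Since $\mathbb E\|\Gamma\|\le2\sqrt m$, we have $\|F\|\le1$ with probability at least $1/2$.

Cover $B\Sigma$ by at most $e^{Kr}$ subspaces $U$ of dimension $k$. For each $U$ and each $\Lambda$ with $|\Lambda|\ge m/2$, choose an $(m-2k)$-dimensional subspace of $\mathbb R^m$ orthogonal to $\Gamma_\Lambda U\oplus\Gamma_{\Lambda^c}U$, measurably in $\Gamma|_U$. Let $Q$ be the orthogonal projection onto it.

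Since $\Gamma|_U$ and $\Gamma|_{U^\perp}$ are independent, both $Q\Gamma|_{U^\perp}$ and $\Gamma_\Lambda|_U$ are standard Gaussian in orthonormal coordinates. Each has at least $\theta r/2$ more rows than columns. As $m\le3r$, we can choose $\tau=\tau(\theta,K)$ so that
$$2^{m+1}e^{Kr+14m}\tau^{\theta r/2}<\tfrac12.$$
By (4) and a union bound, some realization has $\|F\|\le1$ and all the maps $QF|_{U^\perp}$ and $F_\Lambda|_U$ bounded below by $\sigma=\tau/4$.

Take $z\in U$ and $y\in\mathbb R^r$. After replacing $y$ by $-y$ if necessary, the set $\Lambda=\{i:(Fy)_i(Fz)_i\ge0\}$ has at least $m/2$ elements. The vector
$$e=\big(F_\Lambda(y-z),\,F_{\Lambda^c}(y+z)\big)$$
has norm $\rho=\||Fy|-|Fz|\|$. Write $y-z=p+w$ with $p\in U$ and $w\perp U$. Then $Qe=QFw$, so $\|w\|\le\rho/\sigma$. Also $F_\Lambda p=e_\Lambda-F_\Lambda w$, so $\|p\|\le(\rho+\|w\|)/\sigma$. Therefore $\|y-z\|\le3\rho/\sigma^2$. ∎

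**Corollary 4.2.** *In the setting of Theorem 4.1, let $x_0\in\Sigma$. Suppose that $\|x-x_0\|\le c_1\|B(x-x_0)\|+\beta$ whenever $f(x)\le f(x_0)$, where $c_1,\beta\ge0$. Then every solution $\hat x$ of (1) with $A=FB$ satisfies*
$$\operatorname{dist}(\hat x,x_0)\le Cc_1\epsilon+\beta.$$

*Proof.* We have $f(\pm\hat x)\le f(x_0)$, and one choice of sign gives $\|B(\pm\hat x-x_0)\|\le C\epsilon$. ∎

**Remark 4.3.** An estimate of the assumed form is given in [1, Lemma 4.2] under an ordinary dictionary restricted isometry condition on $B$. Corollary 4.2 turns it into the error bound of [1, Theorem 4.1], with $c_1$ multiplied by $C$ and without a strong restricted isometry hypothesis.

## 5 Conclusion

With a freely designed matrix, losing the signs costs the real $\ell_q$-analysis model at most $k-1$ measurements. This cost is attained by almost every Parseval frame with $N\ge66kn^2$. For the corresponding complex frames, the optimal count is $2n+2k-3$ under a parity condition, and within $2\log_2(2n)$ of it otherwise. We have not determined $\mu_{\mathbb C}(n,k)$ when the parity condition fails, or the least redundancy for which the lower bounds hold.

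## Appendix: The Proof of Lemma 3.3

A singular pair produces a curve of ambiguous signals in $\Sigma$, and exact recovery forces a derivative of the objective to vanish along it. We show that a generic frame imposes more such equations than the entries of $A$ can satisfy. The final dimension count is in the spirit of Sontag [23].

If $k=n$, then $\Sigma=\mathbb H^n$, and the result follows from Lemma 2.4. Assume $k<n$. Pad all matrices with zero rows so that they have $4n$ rows, and put $P=11n^2$. Then $N\ge4Pk+2P$.

**Claim.** *Fix $q$ and a matrix $A$ that is regular on no $k$-dimensional subspace. The set $\mathcal S$ of all frames in $\mathbb H^{n\times N}$, Parseval or not, for which $A$ is phaselessly exact has codimension at least $P$.*

To deduce the lemma, consider the definable set of tuples $(A,R,q,G)$ such that $A$ is as in the Claim, $R\in GL_n(\mathbb H)$, and $A$ is phaselessly exact for the frame $RG$ and the exponent $q$. The triples $(A,R,q)$ have at most $10n^2+1<P$ real parameters. By the Claim and Lemma 2.5, the projection of this set to the $G$ coordinate has measure zero. For a standard Gaussian $G$, the frame $(GG^*)^{-1/2}G$ has the invariant distribution on Parseval frames. Taking $R=(GG^*)^{-1/2}$ proves the lemma.

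We now prove the Claim.

**Step 1: Families of singular pairs.** There are finitely many connected semialgebraic analytic manifolds of singular pairs, called *pieces*, such that every $k$-dimensional subspace contains $v$ for some $(v,u)$ in a piece.

In the complex case, apply Lemma 2.5(3) to the set of all singular pairs. In the real case, fix a nonzero $u_\Lambda\in\mathcal N(A_{\Lambda^c})$ whenever one exists, and take the connected components of $(\mathcal N(A_\Lambda)\setminus\{0\})\times\{u_\Lambda\}$. These suffice, since a singular pair $(v,u)$ yields the pair $(v,u_\Lambda)$ with $\Lambda=\{i:(Av)_i=0\}$. Note that $u$ is constant on each real piece.

Write $\pi(v,u)=v$. We use the following fact.

> **(T)** For any submanifold $Z\subset(\mathbb H^n\setminus\{0\})\times\mathbb H^n$ and almost every $X\in\mathbb H^{n\times k}$, the map $\pi|_Z$ is transversal to $\operatorname{ran}X$.

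Indeed, $(g,(v,u))\mapsto g^{-1}v$ is a submersion on $GL_n(\mathbb H)\times Z$. Apply the parametric transversality theorem to the span of $e_1,\dots,e_k$, and let $X$ consist of the first $k$ columns of $g$.

For $X$ of rank $k$, select a piece $Z(X)$ and a point $(v(X),u(X))\in Z(X)$ with $v(X)\in\operatorname{ran}X$. Make this selection semialgebraically and as a function of $\operatorname{ran}X$ only.

Let $\Omega$ consist of those $X$ of rank $k$ such that $\pi$ is transversal to $\operatorname{ran}X$ on every piece, and no column of $X$ is orthogonal to $v(X)$. The last condition holds for almost every basis of any fixed range. Together with (T), this shows that $\Omega$ has full measure. For $X\in\Omega$, the set
$$Y(X)=\{(v,u)\in Z(X):v\in\operatorname{ran}X\}$$
is an analytic manifold of dimension $\dim Z(X)-\operatorname{codim}\operatorname{ran}X$.

Say that $d\in\mathbb H^n$ *spoils* $X\in\Omega$ if the function $d^*v$ vanishes on a neighborhood of $(v(X),u(X))$ in $Y(X)$, but not on all of $Z(X)$. This is a semialgebraic relation.

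A fixed $d$ spoils only a null set of matrices $X$. To see this, take a piece on which $d^*v$ is not identically zero. By analyticity, its zero set there is a finite union of manifolds of smaller dimension. Applying (T) to these manifolds shows that, for almost every $X$, they meet $Y(X)$ in a set of dimension less than $\dim Y(X)$ whenever this piece is $Z(X)$.

**Step 2: A necessary equation.** For a singular pair $(v,u)$, define
$$\varphi_{v,u}(d)=|d^*v|^q\operatorname{Re}\frac{d^*u}{d^*v}\quad\text{if }d^*v\ne0,\qquad \varphi_{v,u}(d)=0\quad\text{otherwise}.$$
Let $D\in\mathcal S$, let $X\in\Omega$ consist of $k$ columns of $D$, and let $(v,u)\in Y(X)$. Assume that
$$\text{each column }d\text{ of }D\text{ satisfies }d^*v\ne0\ \text{ or }\ d\perp\pi(Z(X)). \tag{A.1}$$

By transversality and the implicit function theorem, there is a smooth curve $(v_t,u_t)\in Z(X)$ with $(v_0,u_0)=(v,u)$ such that $x_t=v_t+tu_t$ lies in $\operatorname{ran}X\subset\Sigma$ for all small real $t$. Put $y_t=v_t-tu_t$. By Lemma 2.4 and phaseless exactness,
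$$f(y_t)-f(x_t)>0\qquad\text{for all small }t\ne0. \tag{A.2}$$
A column orthogonal to $\pi(Z(X))$ contributes nothing to this difference, because $d^*y_t=-d^*x_t$. All other terms are smooth at $t=0$, and
$$f(y_t)-f(x_t)=-2qt\sum_{j=1}^N\varphi_{v,u}(d_j)+O(t^2).$$
Since (A.2) holds for both signs of $t$, we obtain
$$\sum_{j=1}^N\varphi_{v,u}(d_j)=0. \tag{A.3}$$

If $\mathbb H=\mathbb R$ and $q=1$, then $u_t=u$, and the remainder is exactly zero for small $t$. This contradicts (A.2). In that case (A.1) cannot hold for $D\in\mathcal S$.

**Step 3: Many blocks yield such an equation.** Write $D=[X_1,\dots,X_{4P},W]$, where each $X_b$ has $k$ columns and $W$ has $N'\ge2P$ columns. Regard $W$ as block $0$. Call $b\in\{1,\dots,4P\}$ *bad* if one of the following holds, and *good* otherwise:

- $X_b\notin\Omega$;
- a column of another block spoils $X_b$;
- $v(X_{b'})\in\operatorname{ran}X_b$ for some $b'\notin\{0,b\}$ with $X_{b'}\in\Omega$.

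To each bad $b$, assign a responsible block $p(b)\ne b$, taking $p(b)=0$ in the first case. Once block $p(b)$ is fixed, $X_b$ is confined to a semialgebraic null set. This follows from Step 1 in the first two cases, and from $k<n$ in the third.

Every subgraph of the graph with edges $\{b,p(b)\}$ has no more edges than vertices, so the graph is 3-colorable. If at least $3P$ indices are bad, there is therefore a set $I$ of $P$ bad indices with $p(I)\cap I=\emptyset$. For each of the finitely many choices of $I$ and $p|_I$, fix the blocks outside $I$. Each block in $I$ then loses at least one dimension. By Lemma 2.5(2), the matrices with at least $3P$ bad indices form a set of codimension at least $P$.

It remains to bound the definable set $\mathcal S'$ of frames in $\mathcal S$ with fewer than $3P$ bad indices. Fix $X_1,\dots,X_{4P}$, and fix a countable dense subset of $Y(X_b)$ for each $X_b\in\Omega$.

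Suppose that $W$ completes these blocks to a frame in $\mathcal S'$, and choose $P$ good indices. Their vectors $v(X_b)$ are pairwise linearly independent. For a good $b$, every column $d$ of $D$ either is orthogonal to $\pi(Z(X_b))$, or gives an analytic function $d^*v$ whose zero set in $Y(X_b)$ is nowhere dense near the selected point.

We can thus choose points $(v_b,u_b)$ from the countable sets so that (A.1) holds and the $v_b$ remain pairwise independent. If $(\mathbb H,q)=(\mathbb R,1)$, Step 2 shows that $\mathcal S'$ is empty, which proves the Claim. Exclude this case from now on.

Relabel the chosen indices as $1,\dots,P$, and put $\varphi_b=\varphi_{v_b,u_b}$. By (A.3), the fiber of $\mathcal S'$ over the fixed blocks is covered by countably many sets of the form
$$\mathcal E=\Big\{W=[w_1,\dots,w_{N'}]:\ \sum_{j=1}^{N'}\varphi_b(w_j)=a_b,\quad b=1,\dots,P\Big\}, \tag{A.4}$$
with constants $a_b$ and pairwise independent $v_b$. Hausdorff dimension is stable under countable unions. By Lemma 2.5, it therefore suffices to show that each $\mathcal E$ has codimension at least $P$.

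**Step 4: The functions $\varphi_b$ are linearly independent on every nonempty open set.** Suppose that $\sum c_b\varphi_b=0$ on such a set $O$, with real coefficients and, say, $c_1\ne0$.

Let $\mathbb H=\mathbb C$. The complement of the complex hyperplanes $v_b^\perp$ is connected, so the identity holds there by real analyticity. Choose $d\perp v_1$ with $d^*v_b\ne0$ for $b>1$. If $u_1\notin\mathbb Cv_1$, also arrange that $d^*u_1=1$. Choose $e$ with $e^*v_1=1$. For real $t\ne0$,
$$\varphi_1(d+te)=|t|^q(\alpha/t+\beta),\qquad\alpha=d^*u_1,\quad\beta=\operatorname{Re}e^*u_1.$$
Either $\alpha=1$, or $u_1=\lambda v_1$, in which case $\alpha=0$ and $\beta=\operatorname{Re}\lambda\ne0$. In both cases this function has no smooth extension to $t=0$. All other terms in the identity are smooth there, a contradiction.

Let $\mathbb H=\mathbb R$ and $q<1$. On a generic line $d+te$ through $O$,
$$\varphi_b(d+te)=|t-t_b|^q\Big(\frac{\alpha_b}{t-t_b}+\beta_b\Big),$$
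where the $t_b$ are distinct and $\beta_b\ne0$. Start from an interval that avoids the $t_b$ and on which the identity holds. Continue each term analytically to the complex plane cut vertically downward from its own $t_b$. The identity persists off the cuts. As $t\to t_1$, the first term has unbounded derivative, while the others are holomorphic at $t_1$. This is again a contradiction.

**Step 5: The codimension of $\mathcal E$.** Let $\Phi(W)=[\varphi_b(w_j)]\in\mathbb R^{P\times N'}$ and $\mathcal E_0=\{W:\operatorname{rank}\Phi(W)<P\}$. For a fixed unit vector $c\in\mathbb R^P$, Step 4 shows that the equation $c^T\Phi(W)=0$ confines every column of $W$ to a set of positive codimension. Letting $c$ vary gives
$$\operatorname{codim}\mathcal E_0\ge N'-(P-1)\ge P.$$

Since $\varphi_b(\lambda w)=\lambda^q\varphi_b(w)$ for $\lambda>0$, the set $\mathcal E_0$ is invariant under positive column scalings. Consider
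$$\{(W,\lambda)\in\mathcal E_0^{\,c}\times(0,\infty)^{N'}:\ W\operatorname{diag}(\lambda)\in\mathcal E\}.$$
For each $W\notin\mathcal E_0$, (A.4) imposes $P$ independent affine equations on $(\lambda_1^q,\dots,\lambda_{N'}^q)$. So this set has codimension at least $P$. The definable bijection $(W,\lambda)\mapsto(W\operatorname{diag}(\lambda),\lambda)$ maps it onto $(\mathcal E\setminus\mathcal E_0)\times(0,\infty)^{N'}$. Hence $\mathcal E\setminus\mathcal E_0$ also has codimension at least $P$. This proves the Claim and the lemma. ∎
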